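# Dimension-free smoothing of Lipschitz functions by gradient sampling and bundles with exact and inexact information

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that gradient sampling, combined with a bundle of past information, converts an inexact oracle for a Lipschitz function into an exact oracle for a smooth function. No constant depends on the dimension $n$. Let $f$ be $L$-Lipschitz and let $\varepsilon\le L$. Suppose that gradient errors are at most $\theta\le L$ and that value errors are at most a small multiple of $\varepsilon\delta/\log T$. Our algorithm answers $T$ adaptive queries with a number of oracle calls polynomial in $T$ and $L/\varepsilon$. With high probability, the answers are exact values and gradients of one function, which depends on the run and is uniformly close to $f$. Its gradient is $O(L^2\log T/(\varepsilon\delta))$-Lipschitz and lies everywhere within $2\theta+\varepsilon$ of the Goldstein $\delta$-subdifferential of $f$. Finite-time guarantees of deterministic first-order methods for smooth nonconvex problems therefore transfer to Lipschitz problems with inexact data. Without memory, a smoother that samples locally needs a smoothness constant of order $\min\{T,\sqrt n\}L/\delta$, up to a logarithm.

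**Keywords** Gradient sampling · Bundle method · Inexact information · Smoothing · Nonsmooth optimization · Nonconvex optimization

**Mathematics Subject Classification (2010)** 90C26 · 49J52 · 65K05

## 1 Introduction

Most optimization methods are analyzed for smooth functions that can be evaluated exactly. When the objective is only Lipschitz and its evaluations contain errors, each method has to be redesigned and analyzed again. This paper gives one procedure that removes both difficulties before the method sees the data.

Two families of algorithms are widely used for nonsmooth nonconvex problems. Gradient sampling (GS) methods evaluate gradients at random nearby points [2, 13]. Bundle methods store earlier information and refine a model through null steps [7]. Nonvanishing errors have been treated for bundle methods in [8, 19] and for GS in [1]. For finding Goldstein stationary points, dimension-free complexity bounds are known for particular randomized algorithms [4, 5, 22], and matching lower bounds are known for zero-respecting algorithms [14].

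Hoseini Monjezi and Nobakhtian [9] merged the two families in order to treat Lipschitz functions with inexact information. Their analysis assumes that the convexification parameters remain bounded, which is automatic for smooth functions with exact data. They also observe that inexactness requires no change in their algorithm. This suggests a more general question. Can sampling and bundling make an arbitrary Lipschitz function, observed with errors, look like an exactly observed smooth function to every method?

Smoothing alone has not provided a dimension-free answer. The envelope of Lasry and Lions [16] has dimension-free smoothness, but evaluating it requires global optimization. Averaging over a ball of radius $\delta$ can be estimated by sampling, but its smoothness constant is of order $\sqrt n L/\delta$. Kornowski and Shamir [15] proved that the factor $\sqrt n$ is essentially unavoidable for smoothers that treat each point separately with polynomially many local calls, under a mild invariance assumption. Jordan et al. [11] excluded deterministic black-box smoothing of dimension-free complexity.

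We show that a smoother that both samples and remembers avoids these obstructions. In Theorem 1, the factor $\sqrt n$ is replaced by $(L/\varepsilon)\log T$, where $T$ is the number of queries. The gradient of the smooth function stays within $2\theta+\varepsilon$ of the Goldstein subdifferential. This last property is what allows stationarity to be transferred, since uniform closeness alone does not. The theorem assumes that $f$ is globally Lipschitz, that $T$, $L$ and $\theta$ are known, and that the value error is $O(\varepsilon\delta/\log T)$ with a small constant.

The difficulty is that an answer cannot be withdrawn. A later query may reveal a kink that a smooth function can follow only with some lag, and these lags could add up. We attach to each answer a random displacement of mean zero, built from earlier displacements. Later gradients are sampled along segments shifted by these displacements. The lags then combine into a single variance term, which stays bounded.

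The closest earlier work is by Kerger et al. [12], who introduced the idea of giving a black-box method exact data of a nearby function built online. They treat convex functions, their error grows linearly in $T$, and their smooth version starts from a smooth function and inflates its constant by a factor of order $\sqrt{nT}$. We also use the interpolation conditions of Wells and Le Gruyer [18, 21], the envelope of [16], and sampling along segments as in [22]. Our gluing step uses a standard partition of unity, with a logarithmic loss familiar from Lipschitz extension [17].

Section 2 collects the tools. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 gives consequences and explains why both ingredients are needed. Section 6 concludes.

## 2 Preliminaries

We write $B(x,r)$ and $\bar B(x,r)$ for open and closed Euclidean balls. Throughout, $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz and $\partial f$ is its Clarke subdifferential. The Goldstein subdifferential [6] is the compact convex set
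$$\partial_\delta f(x):=\operatorname{conv}\bigcup_{y\in\bar B(x,\delta)}\partial f(y)\subseteq\bar B(0,L).$$
A function is *$H$-smooth* if it has an $H$-Lipschitz gradient. We use three standard facts.

First, by Lebourg's theorem [3], $f(u)-f(u')=\langle g,u-u'\rangle$ for some Clarke subgradient $g$ at a point of $[u,u']$.

Second, let $M$ be a bounded random vector with a density, and put $f_M(x):=\mathbb Ef(x+M)$. This function is $L$-Lipschitz, and dominated convergence gives $\nabla f_M(x)=\mathbb E\nabla f(x+M)$. If $S$ is uniform on $[0,1]$ and independent of $M$, then
$$f_M(w)-f_M(y)=\big\langle\mathbb E\nabla f(y+S(w-y)+M),\,w-y\big\rangle. \tag{1}$$

Third, independent random vectors $X_k$ with mean zero and $\|X_k\|\le 2L$ satisfy [20, Theorem 3.5]
$$\Pr\Big(\Big\|\frac1m\sum_{k=1}^mX_k\Big\|\ge s\Big)\le2\exp\Big(-\frac{ms^2}{8L^2}\Big). \tag{2}$$

The next lemma is the Lasry–Lions construction.

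**Lemma 1** *Let $\psi$ be $\Lambda$-Lipschitz and let $\psi-\frac\rho4\|\cdot\|^2$ be concave. Then*
$$\mathcal S\psi(x):=\max_z\big\{\psi(z)-\tfrac\rho2\|z-x\|^2\big\}$$
*is $\rho$-smooth, and $\psi\le\mathcal S\psi\le\psi+\Lambda^2/(2\rho)$.*

*Proof* The bounds are immediate. The function $\mathcal S\psi+\frac\rho2\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Moreover,
$$\mathcal S\psi(x)-\tfrac\rho2\|x\|^2=\max_z\big\{\psi(z)-\tfrac\rho4\|z\|^2-\tfrac\rho4\|z-2x\|^2\big\}.$$
This is concave in $x$, because the expression in braces is jointly concave. These two properties imply $\rho$-smoothness. ∎

## 3 The gradient sampling bundle smoother

The oracle returns $\widehat f(x)$ and, at points of differentiability, $\widehat\nabla f(x)$, with
$$|\widehat f(x)-f(x)|\le\sigma,\qquad\|\widehat\nabla f(x)-\nabla f(x)\|\le\theta.$$
A *call* is an evaluation of this oracle. A *query* is a request made to our smoother. Errors and queries may depend arbitrarily on the past, but not on random numbers that have not yet been drawn.

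Fix $T\in\mathbb N$, $\delta>0$, $\beta\in(0,1)$ and $0<\varepsilon\le L$. Set
$$p:=\max\{3,\lceil\ln T\rceil\},\quad\tau:=\frac{\varepsilon\delta}{800p},\quad\Lambda:=4L,\quad\rho:=\frac{\Lambda^2}{\tau},\quad r:=\frac\Lambda\rho,$$
and $m:=\lceil512L^2\varepsilon^{-2}\ln(60T^5/\beta)\rceil$. We assume
$$\theta\le L,\qquad\sigma\le\tau. \tag{3}$$
Note that $\Lambda r=\rho r^2=\tau$, that $Lr=\tau/4$, and that $r\le\varepsilon\delta/(9600L)$.

### 3.1 Compatible jets and the subproblem

For a nonempty compact convex set $G\subseteq\bar B(0,\Lambda)$, define
$$N(d):=\max_{g\in G}\langle g,d\rangle,\qquad K(d):=\max_{g\in G}\big\{\langle g,d\rangle-\|g\|^2/\rho\big\}.$$
Both functions increase with $G$, and
$$N-\tau\le K\le N,\qquad K(d)\le\tfrac\rho4\|d\|^2,\qquad K(d+d')\le K(d)+N(d'). \tag{4}$$
The maximizer in $K(d)$ is $\gamma=\nabla K(d)$, the projection of $\rho d/2$ onto $G$. Since projections are nonexpansive, $K-\frac\rho4\|\cdot\|^2$ is concave. The optimality condition for $\gamma$ gives
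$$K(d)=N(d-2\gamma/\rho)+\|\gamma\|^2/\rho. \tag{5}$$

A *jet* is a triple $(x,v,g)$ consisting of a point, a value and a gradient. With each jet we associate
$$y=x-\frac g\rho,\quad z=x+\frac g\rho,\quad b=v-\frac{\|g\|^2}{2\rho},\quad c=v+\frac{\|g\|^2}{2\rho}.$$
The paraboloids $b+\frac\rho2\|\cdot-y\|^2$ and $c-\frac\rho2\|\cdot-z\|^2$ both have value $v$ and gradient $g$ at $x$.

A finite family of jets is *$G$-compatible* if every $g_i$ belongs to $G$ and
$$c_s-b_i\le K(z_s-y_i)\quad\text{for all }i,s. \tag{6}$$
For $i=s$, this inequality follows from $g_i\in G$. Enlarging $G$ preserves compatibility.

Given a nonempty compatible family and a point $x$, the subproblem is
$$V:=\max_z\Big\{\min_i\big[b_i+K(z-y_i)\big]-\tfrac\rho2\|z-x\|^2\Big\}. \tag{7}$$
Its objective is strongly concave. Let $z$ be the maximizer, and for every index $i$ put
$$\gamma_i:=\nabla K(z-y_i),\qquad w_i:=z-2\gamma_i/\rho.$$
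By optimality, there are convex weights $\alpha_i$, supported on the active indices, such that
$$g:=\rho(z-x)=\sum_i\alpha_i\gamma_i\in G.$$
We call $(x,V,g)$ the *upper jet*. Observe that $\|w_i-x\|\le3r$ for all $i$.

### 3.2 The local smoother

A local smoother has a center $a$. It receives at most $T$ queries, all in $B(a,\delta/4)$, the first being $a$. It stores:

- the jets that it has returned;
- for each jet, the laws of two random displacements $M_i$ and $M_i^-$;
- a bundle $\mathcal B$ of averaged gradients, which defines $G:=\operatorname{conv}\mathcal B+\bar B(0,\theta+\varepsilon/4)$.

A *batch for $(y,w,M)$* is obtained as follows. Draw $m$ independent copies of $Y=y+S(w-y)+M$. Call $\widehat\nabla f$ at the copies that lie in $\bar B(a,3\delta/4)$. Divide the sum of the answers by $m$, and add the resulting vector $\bar g$ to $\mathcal B$.

Every displacement will have a density, so these calls are made at points of differentiability with probability one. Since $\|\bar g\|\le L+\theta$, we always have $G\subseteq\bar B(0,\Lambda)$.

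*Reflection* changes the signs of $f$, of the oracle answers, of $\mathcal B$ and of all $v_i,g_i$, and it exchanges $M_i$ with $M_i^-$. It turns $(y_i,z_i,b_i,c_i)$ into $(z_i,y_i,-c_i,-b_i)$, and hence preserves (6). Below, $U$ is uniform on the unit ball.

**Algorithm 1** The local smoother at a query $x$.

1. **Initialization:** If this is the first query, draw a batch for $(a,a,rU)$, accept $(a,\widehat f(a),\bar g)$ and go to Step 6. Otherwise solve (7).
2. **Null steps:** Let $V$ and $w_i$ come from the latest solution of (7). For every stored jet $i$, draw a batch for $(y_i,w_i,M_i)$. Solve (7) with the enlarged set $G$, obtaining the value $V'$. If $V'<\widehat f(x)$ and $V'-V>\tau/T^2$, repeat this step.
3. **Upper test:** Let $(x,v^+,g^+)$ be the latest upper jet. If $v^+<\widehat f(x)$, accept it and go to Step 6.
4. **Lower test:** Reflect the data, solve (7) and perform Step 2. Reflect the data and the latest upper jet back, and call that jet $(x,v^-,g^-)$. If $v^->\widehat f(x)$, accept it and go to Step 6.
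5. **Interpolation:** Accept a convex combination of the two jets whose value is $\widehat f(x)$.
6. **Update:** Store and return the accepted jet $(x,v,g)$. If $v\ge\widehat f(x)$, set $M:=rU$. Otherwise the jet was accepted in Step 3. In that case use the corresponding solution of (7) to set
$$M:=w_I-y+M_I,\qquad\Pr(I=i)=\alpha_i, \tag{8}$$
with $I$ independent of the $M_i$. Define $M^-$ by the same rule for the reflected data.

A displacement is sampled by following (8) back through the stored jets. This needs no oracle calls.

### 3.3 The global smoother

For the $j$-th query $x_j$, put
$$\chi_j(x):=\big(1-16\|x-x_j\|^2/\delta^2\big)_+^p.$$

**Algorithm 2** The global smoother at the query $x_t$.

1. **New center:** Call $\widehat f(x_t)$ and open a local smoother with center $x_t$.
2. **Local answers:** Pass $x_t$ to each local smoother $j\le t$ with $\|x_t-x_j\|<\delta/4$, and receive $(v_{jt},g_{jt})$.
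3. **Gluing:** Start from $(v,g):=(v_{tt},g_{tt})$. For the other indices $j$ used in Step 2, in decreasing order, replace $(v,g)$ by
$$\big(\chi_jv_{jt}+(1-\chi_j)v,\ \ \chi_jg_{jt}+(1-\chi_j)g+(v_{jt}-v)\nabla\chi_j\big),$$
where $\chi_j$ and $\nabla\chi_j$ are evaluated at $x_t$. Return the final pair.

A run is abandoned if it would need more than $30T^5$ batches in total.

## 4 Global analysis

We first study the subproblem. We then show that lags do not accumulate, extend the local answers to smooth functions, and glue these functions together.

**Lemma 2** *Consider a nonempty $G$-compatible family and a point $x$.*

(i) *Adding the upper jet preserves compatibility. Its associated $y$ and $b$ satisfy*
$$y=\sum_i\alpha_iw_i,\qquad b=\sum_i\alpha_i\Big[b_i+N(w_i-y_i)+\tfrac\rho4\|w_i-y\|^2\Big]. \tag{9}$$

(ii) *The pairs $(v,g)$ for which adding $(x,v,g)$ preserves compatibility form a convex set.*

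(iii) *If $G\subseteq G'$ and primes denote the solution of (7) for $G'$, then*
$$\frac\rho4\sum_i\alpha_i'\|w_i'-w_i\|^2\le V'-V.$$

*Proof* (i) The upper jet has $c=\min_i[b_i+K(z-y_i)]$. This gives (6) for the new $c$ against every old $b_i$.

Next, $\sum_i\alpha_iw_i=z-2g/\rho=y$. Since $\alpha$ is supported on active indices, (5) gives
$$b=c-\frac{\|g\|^2}\rho=\sum_i\alpha_i\big[b_i+N(w_i-y_i)\big]+\frac1\rho\sum_i\alpha_i\|\gamma_i-g\|^2.$$
As $w_i-y=2(g-\gamma_i)/\rho$, this is (9).

For an old index $s$, relations (6) and (4) yield
$$c_s\le b_i+N(w_i-y_i)+K(z_s-w_i)\quad\text{for all }i.$$
Concavity of $K-\frac\rho4\|\cdot\|^2$ gives
$$\sum_i\alpha_iK(z_s-w_i)\le K(z_s-y)+\frac\rho4\sum_i\alpha_i\|w_i-y\|^2.$$
Averaging the first inequality and using (9), we obtain $c_s\le b+K(z_s-y)$.

(ii) Apart from $g\in G$, each condition has the form
$$\pm v+\frac{\|g\|^2}{2\rho}-K(d+g/\rho)\le\text{constant}$$
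for a fixed $d$. The left side is convex, because $\frac\rho4\|\cdot\|^2-K$ is convex.

(iii) For $u\in\mathbb R^n$ and $\xi_i\in G'$, consider
$$\Theta(u,\xi):=\sum_i\alpha_i'\Big[b_i+\langle\xi_i,u-y_i\rangle-\frac{\|\xi_i\|^2}\rho\Big]-\frac\rho2\|u-x\|^2.$$
This is a quadratic function whose homogeneous quadratic part is
$$-\frac\rho4\|u\|^2-\frac\rho4\sum_i\alpha_i'\|u-2\xi_i/\rho\|^2.$$
The point $(z',\gamma')$ satisfies the first-order conditions for maximizing $\Theta$, and $\Theta(z',\gamma')=V'$. The old point $(z,\gamma)$ is feasible, and $\Theta(z,\gamma)\ge V$. Expanding $\Theta$ about $(z',\gamma')$ proves the claim. ∎

Call a batch *accurate* if the average that would have been obtained from exact gradients is within $\varepsilon/8$ of its conditional expectation given the past. By (2), a batch is inaccurate with conditional probability at most $\beta/(30T^5)$.

A bounded random vector $M$ with mean zero and a density is a *witness with defect $\zeta$* for a jet if
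$$b\ge f_M(y)+\tfrac\rho4\mathbb E\|M\|^2-\zeta. \tag{10}$$
The next lemma is the central step. For a center $a$, write
$$\Gamma:=\partial_{3\delta/4}f(a)+\bar B(0,2\theta+\varepsilon/2)\subseteq\bar B(0,\Lambda).$$

**Lemma 3** *As long as all batches are accurate, Algorithm 1 has the following properties.*

(i) *$G\subseteq\Gamma$, and the stored jets are $G$-compatible.*

(ii) *For the $k$-th jet, $M_k$ is a witness with defect $3\tau+3\tau(k-1)/T\le6\tau$. The same holds for $M_k^-$ after reflection.*

(iii) *Every stored jet satisfies $b_i\ge f(y_i)-7\tau$ and $c_i\le f(z_i)+7\tau$.*

(iv) *Each query uses at most $30T^3$ batches.*

*Proof* We use induction on the number of stored jets. Every argument below also applies to the reflected data.

*Consequences of (ii).* For all $u$ and $M$, the inequality $L\|M\|\le\frac\rho8\|M\|^2+\tau/8$ gives
$$f_M(u)+\tfrac\rho4\mathbb E\|M\|^2-6\tau\ge f(u)+\tfrac\rho8\mathbb E\|M\|^2-7\tau. \tag{11}$$
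Together with (10) and its reflection, this proves (iii). We also have $b_i\le c_i$ and $f(z_i)-f(y_i)\le\tau/2$. Hence $\frac\rho8\mathbb E\|M_i\|^2\le15\tau$, that is,
$$\mathbb E\|M_i\|^2\le120r^2.$$

*The effect of a batch.* Consider a batch for $(y_i,w_i,M_i)$. The segment $[y_i,w_i]$ lies in $\bar B(a,\delta/2)$. By Markov's inequality,
$$L\Pr\big(Y\notin\bar B(a,3\delta/4)\big)\le1920Lr^2/\delta^2\le\varepsilon/8.$$
Let $g^\circ$ be the expectation of $\nabla f(Y)\mathbf 1\{Y\in\bar B(a,3\delta/4)\}$. It is within $\varepsilon/8$ of $\mathbb E\nabla f(Y)$, and also within $\varepsilon/8$ of the set $\partial_{3\delta/4}f(a)$. Accuracy gives $\|\bar g-g^\circ\|\le\theta+\varepsilon/8$.

Therefore the enlarged set $G'$ is contained in $\Gamma$ and contains $\mathbb E\nabla f(Y)$. The same argument covers the initial batch. By (1),
$$N'(w_i-y_i)\ge f_{M_i}(w_i)-f_{M_i}(y_i). \tag{12}$$

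*Number of batches.* After the first pass through Step 2, relations (10)–(12) give
$$b_i+N'(w_i-y_i)\ge f(w_i)-7\tau\quad\text{for every }i.$$
Since $\|w_i-x\|\le3r$, we have $K'(x-y_i)\ge N'(w_i-y_i)-4\tau$ and $f(w_i)\ge f(x)-\tau$. Taking $z=x$ in (7), we obtain
$$V'\ge f(x)-12\tau\ge\widehat f(x)-13\tau.$$
Each later pass, except the last, raises the value by more than $\tau/T^2$ and leaves it below $\widehat f(x)$. There are thus at most $13T^2+2\le15T^2$ passes. Each pass uses at most $T$ batches, and the loop runs at most twice. This proves (iv).

*Compatibility.* The first jet has $\bar g\in G$. Jets accepted in Steps 3 and 4 preserve compatibility by Lemma 2(i). In Step 5, each of the two jets can be added compatibly for the final set $G$, so Lemma 2(ii) applies. This proves (i).

*The new witness.* Suppose first that $v\ge\widehat f(x)$, so that $M=rU$. Then $b\ge f(x)-\sigma-\tau/2$, whereas
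$$f_M(y)+\tfrac\rho4\mathbb E\|M\|^2\le f(x)+2Lr+\tau/4=f(x)+3\tau/4.$$
By (3), the defect is at most $3\tau$. This includes the first jet.

Suppose now that $v<\widehat f(x)$. Then Step 2 ended with $V'-V\le\tau/T^2$. Use primes for its final solution, and let $w_i$ be the endpoints of its final batches. By Lemma 2(iii) and the Cauchy–Schwarz inequality,
$$\sum_i\alpha_i'\|w_i'-w_i\|\le2r/T.$$
The Lipschitz constants of $N'$ and $f_{M_i}$, together with (12), give
$$N'(w_i'-y_i)\ge f_{M_i}(w_i')-f_{M_i}(y_i)-(\Lambda+L)\|w_i'-w_i\|.$$
Let $\zeta$ bound the defects of the old witnesses. Substitute the last inequality and (10) into (9). The terms $f_{M_i}(y_i)$ cancel. Since $2(\Lambda+L)r\le3\tau$, we find
$$b\ge\sum_i\alpha_i'\Big[f_{M_i}(w_i')+\frac\rho4\big(\mathbb E\|M_i\|^2+\|w_i'-y\|^2\big)\Big]-\zeta-\frac{3\tau}T.$$
The displacement $M$ in (8) is bounded and has a density. It has mean zero by (9). Because each $M_i$ has mean zero, the sum above equals $f_M(y)+\frac\rho4\mathbb E\|M\|^2$. The defect has therefore increased by at most $3\tau/T$, which proves (ii). ∎

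**Lemma 4** *If all batches are accurate, the jets of a local smoother are interpolated by a $\rho$-smooth function $h:\mathbb R^n\to\mathbb R$. This function satisfies $\nabla h\in\Gamma$ everywhere and $|h-f|\le9\tau$ on $\Omega:=\bar B(a,\delta/2)$.*

*Proof* In this proof, $N$ and $K$ are formed with $\Gamma$. The jets are $\Gamma$-compatible, and all $y_i,z_i$ lie in $\Omega$. Define
$$\psi(u):=\min\Big\{\min_i\big[b_i+K(u-y_i)\big],\ \min_{u'\in\Omega}\big[f(u')+8\tau+K(u-u')\big]\Big\}.$$
Then $\psi-\frac\rho4\|\cdot\|^2$ is concave and $\psi(u+d)\le\psi(u)+N(d)$. By Lemma 1, $h:=\mathcal S\psi$ is $\rho$-smooth. It inherits the inequality $h(u+d)\le h(u)+N(d)$, so $\nabla h\in\Gamma$.

For $u,u'\in\Omega$, Lebourg's theorem and (4) give
$$f(u)-f(u')\le K(u-u')+\tau. \tag{13}$$
Combining (13) with Lemma 3(iii) shows that $\psi\ge f-8\tau$ on $\Omega$. Taking $u'=u$ shows that $\psi\le f+8\tau$ there. Lemma 1 now gives $|h-f|\le9\tau$ on $\Omega$.

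Finally, (6), (13) and Lemma 3(iii) imply $\psi(z_s)\ge c_s$. By (4), we also have $\psi\le b_s+\frac\rho4\|\cdot-y_s\|^2$. Applying $\mathcal S$, we get
$$c_s-\tfrac\rho2\|u-z_s\|^2\le h(u)\le b_s+\tfrac\rho2\|u-y_s\|^2\quad\text{for all }u.$$
Both paraboloids have value $v_s$ and gradient $g_s$ at $x_s$, and hence so does $h$. ∎

**Theorem 1** *Let $f:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz. Let $0<\varepsilon\le L$, $\theta\le L$ and $\sigma\le\varepsilon\delta/(800p)$, where $p=\max\{3,\lceil\ln T\rceil\}$. For any $T$ adaptively chosen queries, Algorithm 2 uses at most $T$ function values and*
$$30T^5m=O\big(T^5L^2\varepsilon^{-2}\log(2T/\beta)\big)$$
*gradients. Each call is made within distance $\delta$ of the current query. With probability at least $1-\beta$, there is a function $\tilde f:\mathbb R^n\to\mathbb R$ such that:*

(i) *the answer to each query $x_t$ is exactly $(\tilde f(x_t),\nabla\tilde f(x_t))$;*

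(ii) *$\tilde f$ is $H$-smooth with $H=25600\,pL^2/(\varepsilon\delta)$;*

(iii) *$|\tilde f(x)-f(x)|\le\varepsilon\delta/250$ for all $x$;*

(iv) *$\nabla\tilde f(x)\in\partial_\delta f(x)+\bar B(0,2\theta+\varepsilon)$ for all $x$.*

*Proof* The bounds on the number and location of the calls hold by construction. With probability at least $1-\beta$, all batches drawn are accurate. There are at most $T^2$ local queries, so on this event Lemma 3(iv) shows that the run is not abandoned.

Let $h_j$ be the function given by Lemma 4 for the center $x_j$. On $\bar B(x_j,\delta/4)$ it satisfies
$$|h_j-f|\le9\tau,\qquad\nabla h_j(x)\in\partial_\delta f(x)+\bar B(0,2\theta+\varepsilon/2). \tag{14}$$

*The function away from the queries.* Put $\psi_0(u):=\min_d\{f(u+d)+\frac\rho4\|d\|^2\}$ and $h_0:=\mathcal S\psi_0$. The function $\psi_0$ is $L$-Lipschitz, and $f-L^2/\rho\le\psi_0\le f$. By Lemma 1, $h_0$ is $\rho$-smooth and $|h_0-f|\le\tau$.

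Both optimizations can be restricted to displacements of norm at most $r$. Thus $h_0(x)$ is a max–min of expressions $f(x+d)+\text{constant}$ with $\|d\|\le2r<\delta$. Lebourg's theorem bounds every directional derivative of $h_0$ at $x$ by the support function of $\partial_\delta f(x)$. Hence $h_0$ satisfies (14) everywhere.

*Gluing.* Define
$$F_{T+1}:=h_0,\qquad F_j:=\chi_jh_j+(1-\chi_j)F_{j+1},\qquad\tilde f:=F_1.$$
We have $\chi_t(x_t)=1$ and $\nabla\chi_t(x_t)=0$. So $F_t$ and $h_t$ have the same value and gradient at $x_t$, whatever the later queries are. Step 3 of Algorithm 2 is the product rule for the remaining recursion. This proves (i).

At every point, each $F_j$ is a convex combination of numbers within $9\tau$ of $f$. Since $9\tau\le\varepsilon\delta/250$, this proves (iii).

Put $\pi_j:=\prod_{i<j}(1-\chi_i)$, so that $\sum_{j\le T}\pi_j\chi_j+\pi_{T+1}=1$. For $\ell\in\{1,2\}$, Hölder's inequality gives
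$$\sum_{j\le T}\pi_j\chi_j^{1-\ell/p}\le\Big(\sum_{j\le T}\pi_j\chi_j\Big)^{1-\ell/p}T^{\ell/p}\le e^\ell.$$
Direct differentiation gives
$$\|\nabla\chi_j\|\le\frac{8p}\delta\chi_j^{1-1/p},\qquad\|\nabla^2\chi_j\|\le\frac{64p^2}{\delta^2}\chi_j^{1-2/p}.$$
Consequently,
$$\sum_j\pi_j\|\nabla\chi_j\|\le\frac{22p}\delta,\qquad\sum_j\pi_j\|\nabla^2\chi_j\|\le\frac{473p^2}{\delta^2}. \tag{15}$$

Unrolling the product rule, we obtain
$$\nabla\tilde f=\sum_j\pi_j\chi_j\nabla h_j+\pi_{T+1}\nabla h_0+\sum_j\pi_j(h_j-F_{j+1})\nabla\chi_j.$$
By (14) and convexity, the first two terms together lie in $\partial_\delta f(x)+\bar B(0,2\theta+\varepsilon/2)$. By (15), the last term has norm at most $18\tau\cdot22p/\delta\le\varepsilon/2$. This proves (iv).

The same argument applies to every $F_j$, and shows that $\|\nabla F_j\|\le L+2\theta+\varepsilon\le\Lambda$. All these functions have locally Lipschitz gradients. Differentiating the recursion twice gives, almost everywhere,
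$$\|\nabla^2F_j\|\le\chi_j\rho+(1-\chi_j)\|\nabla^2F_{j+1}\|+4\Lambda\|\nabla\chi_j\|+18\tau\|\nabla^2\chi_j\|.$$
Unrolling this inequality and using (15), we conclude that
$$\|\nabla^2\tilde f\|\le\rho+\frac{352Lp}\delta+\frac{11\varepsilon p}\delta\le2\rho=H.$$
This proves (ii). ∎

## 5 Consequences and limitations

### 5.1 Transfer of algorithms

**Corollary 1** *Let $f_1,\dots,f_k$ and their oracles satisfy the assumptions of Theorem 1. Let $\mathcal A$ be a deterministic method that uses their values and gradients at no more than $T$ points. Run $\mathcal A$ through one copy of Algorithm 2 for each function.*

*With probability at least $1-k\beta$, the run coincides with a run of $\mathcal A$, with exact information, on functions $\tilde f_1,\dots,\tilde f_k$ satisfying (ii)–(iv). If its output $(x,\lambda,\nu)$ satisfies $\|\nu+\sum_i\lambda_i\nabla\tilde f_i(x)\|\le\varepsilon'$, then*
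$$\operatorname{dist}\Big(0,\ \nu+\sum_i\lambda_i\partial_\delta f_i(x)\Big)\le\varepsilon'+(2\theta+\varepsilon)\sum_i|\lambda_i|.$$

*Proof* Apply Theorem 1 to each copy and take a union bound. By (i) and induction on the queries, $\mathcal A$ makes the same queries when it is given the functions $\tilde f_i$. The estimate follows from (iv). ∎

Here $\nu$ may be a normal vector to a known feasible set, and the multipliers may have either sign. The corollary therefore covers approximate Fritz John, Karush–Kuhn–Tucker and Pareto conditions. Feasibility and complementarity transfer through (iii). Any further hypothesis in the guarantee of $\mathcal A$ must hold for the functions $\tilde f_i$.

For example, let $f(x_1)-\inf f\le\Delta$ with $\Delta\ge\varepsilon\delta$. By (iii), the initial gap of $\tilde f$ is at most $2\Delta$. Take any deterministic method that reaches gradient norm $\varepsilon$ in $O(1+H\Delta/\varepsilon^2)$ queries on $H$-smooth functions with this gap. Since $H$ depends only logarithmically on $T$, it suffices to take
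$$T=O(\kappa\log\kappa),\qquad\kappa:=2L^2\Delta/(\delta\varepsilon^3).$$
If (3) holds for this $T$, the output satisfies $\operatorname{dist}(0,\partial_\delta f(x))\le2\theta+2\varepsilon$ with probability at least $1-\beta$.

**Remark 1** Suppose that the algorithm of [9] receives its data from Algorithm 2. On the event of Theorem 1, during its first $T$ evaluations, its linearization errors satisfy $e_j^k\ge-\frac H2\|x_j^k-x^k\|^2$. The least convexification parameter allowed by [9, (4)] is then at most $\max\{H,\omega\}+\omega$. Over this horizon, the bound assumed in [9] becomes a consequence of Theorem 1.

### 5.2 The need for sampling and memory

Randomness cannot be removed. A deterministic version of Theorem 1, followed by gradient descent, would find Goldstein stationary points deterministically with dimension-free complexity. This is impossible by [11].

Memory cannot be removed either. Call a smoother *memoryless* if its answer at $x$ depends only on $x$, on a random seed that all queries may share, and on at most $q$ adaptive calls in $\bar B(x,\delta)$ made for this query. The following theorem adapts the hidden-direction argument of [15] to our requirements.

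**Theorem 2** *Let $\sigma=\theta=0$ and $\varepsilon\le L/10$. Suppose that a memoryless smoother has the following property. For every $L$-Lipschitz $f$ and every fixed list of at most $T$ queries, with probability at least $0.9$ some $H$-smooth function satisfies (i), (iii) and (iv) of Theorem 1. Then*
$$H\ge\frac{2Lk}{5\delta},\qquad k:=\min\Big\{T,\Big\lfloor\sqrt{n/(32\ln(200q))}\Big\rfloor\Big\}.$$

*Proof* Assume $k\ge1$ and put $s:=\delta/(4k)$. Let $\phi:\mathbb R\to\mathbb R$ be continuous, equal to $2Lsj$ on $[(4j-1)s,(4j+1)s]$ for each $j\in\mathbb Z$, and affine between these intervals. It is $L$-Lipschitz.

Choose $w$ uniformly on the unit sphere and an independent isotropic Gaussian vector $x_0$. Put $x_j:=x_0+4sjw$. Take the variance so large that, for $j\le k$, the laws of $(w,x_j)$ and $(w,x_0)$ differ by at most $0.01$ in total variation. Let $f(x):=\phi(\langle w,x-x_0\rangle)$, and query $x_0,\dots,x_{k-1}$. Denote the returned gradients by $g_j$.

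Fix $j<k$ and run the smoother at $x_j$, with the same seed, on the constant function $2Lsj$. By (iv), its gradient has norm at most $\varepsilon$ with probability at least $0.9$. If $x_j$ were independent of $w$, then so would be every call $u$ in this run. The spherical cap bound would give
$$\Pr\big(|\langle w,u-x_j\rangle|\ge s\big)\le2e^{-n/(32k^2)}\le\frac1{100q}.$$
Hence, with probability at least $0.98$, the runs on $f$ and on the constant function coincide. It follows that $\Pr(\|g_j\|>\varepsilon)\le0.12$.

On the event that the smoother succeeds for $f$, we have $\|g_j\|\le L+\varepsilon$ and
$$0.49L\delta\le\tilde f(x_k)-\tilde f(x_0)\le4s\sum_{j<k}\big(\|g_j\|+2Hs\big).$$
Divide by $\delta=4sk$ and take expectations over this event. We obtain $0.44L\le0.1L+0.12L+2Hs$, which implies the claim. ∎

## 6 Conclusions

Sampling and memory together reduce Lipschitz optimization with inexact information to smooth optimization with exact information, with no dependence on the dimension. For $\varepsilon=L/10$ and large $n$, memory lowers the smoothness constant from at least order $TL/\delta$ to $O(L\log T/\delta)$.

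The result concerns oracle complexity and has not been tested numerically. The convex subproblems are assumed to be solved exactly. The number of calls is polynomial but large, and for unconstrained stationarity the direct methods of [4, 5, 22] are much cheaper. Since $\tilde f$ depends on the run, a randomized method is covered only through guarantees that hold for every realization of its random choices. We have not determined the optimal dependence of $H$ on $\varepsilon$ and $T$, or the least possible number of calls.
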